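# A Short Proof of Solution Convergence for Infinite Positive-Definite Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benson, Smith, Schochetman, and Bean studied infinite quadratic programs with staircase equality constraints, a bounded and uniformly positive-definite block-diagonal cost, and a square-summable feasible point. They proved that the optimal solutions of the finite truncations converge strongly to the optimal solution, and that the optimal values converge. We obtain both conclusions, under the same hypotheses, from one orthogonal projection and one identity. The proof needs no weak compactness, no Cauchy estimate, and no optimality conditions for the truncations. Its only outside ingredient is the projection theorem, which also supplies the optimal solution itself.

**Key Words.** Infinite quadratic programming, finite truncations, strong convergence, minimum-norm solutions, LQ control.

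## 1. Introduction

This note concerns the quadratic program

$$
\begin{aligned}
(P)\qquad \min\ \ &\sum_{j=1}^{\infty}\langle x_j,Q_jx_j\rangle,\\
\text{s.t.}\ \ &A_{i,i-1}x_{i-1}+A_{ii}x_i=b_i,\qquad i=1,2,\ldots,
\end{aligned}
$$

in the variables $x_j\in\mathbb R^{n_j}$. Here $b_i\in\mathbb R^{m_i}$, the matrices $Q_j$ are symmetric, and the term $A_{10}x_0$ is absent. Write $H$ for the Hilbert space of sequences $x=(x_j)$ with $\|x\|^2=\sum_j\|x_j\|_2^2<\infty$. The hypotheses are those of Benson, Smith, Schochetman, and Bean (Ref. 1).

**(A1)** The operator $Q=\operatorname{diag}(Q_1,Q_2,\ldots)$ is bounded and uniformly positive definite. That is, there are constants $0<\alpha\le\beta<\infty$ with

$$
\alpha\|u\|_2^2\le\langle u,Q_ju\rangle\le\beta\|u\|_2^2,\qquad u\in\mathbb R^{n_j},\quad j=1,2,\ldots.
$$

**(A2)** The set $X$ of points of $H$ satisfying all the constraints is nonempty.

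By (A1), sequences outside $H$ have infinite cost and can be ignored. Also by (A1), the inner product

$$
\langle x,y\rangle_Q=\sum_{j=1}^{\infty}\langle x_j,Q_jy_j\rangle
$$

has a norm $\|\cdot\|_Q$ equivalent to $\|\cdot\|$. It therefore makes $H$ a Hilbert space $H_Q$, in which the cost of $x$ is $\|x\|_Q^2$.

We use one standard result (Ref. 2, Chapter 3).

**Projection Theorem.** Let $F$ be a nonempty closed affine subset of a real Hilbert space, and let $z$ be a point of that space. Then $F$ has a unique point $p$ nearest to $z$, and $z-p$ is orthogonal to $f-p$ for every $f\in F$.

Each constraint involves finitely many coordinates, so $X$ is closed and affine in $H_Q$. Taking $F=X$ and $z=0$ shows that (P) has a unique optimal solution $x^*$. Its cost is $C^*=\|x^*\|_Q^2$.

The main theorem of Ref. 1 says that $x^*$ and $C^*$ are the limits of the optimal solutions and values of the finite truncations of (P). Semple (Ref. 3) extended it to convex constraints in Hilbert space; his proof was not available to us for comparison. We know of three earlier arguments that yield the theorem.

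(a) *Weak compactness.* Ref. 1 bounds the truncated optima and extracts a weakly convergent subsequence. It shows in turn that the limit is feasible, that the convergence is strong, and that the limit is $x^*$. It then returns to the full sequence.

(b) *A Cauchy estimate.* The truncated optimal values are monotone and bounded, so they converge. The parallelogram law, or the optimality condition for each truncation, then shows that the truncated optima form a Cauchy sequence. Its limit is proved to be feasible and then optimal. This is the usual argument for nested convex sets; see, for example, Bauschke, Chen, and Wang (Ref. 4, Lemma 1.2 and Theorem 1.3).

(c) *Projection onto the constraint normals.* One shows first that $x^*$ lies in the closed span of the normals. Next, each truncated optimum is shown to lie in the span of its own normals, and is identified with the projection of $x^*$ onto that span. Finally, one passes to the limit in these projections. This approach goes back to Schmidt's work on infinite linear systems (Ref. 5). It is standard for the dual least-squares, or least-error, method (Ref. 6, Section 8.2; see also Ref. 7, Section 4).

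In Section 2, we keep the first step of (c) and replace the others by the expansion of a square. The closest antecedent of the resulting identity is the three-point identity of Hämarik, Kaltenbacher, Kangro, and Resmerita (Ref. 7, proof of Theorem 4.4). In Hilbert space, one term of their identity is the squared error of the truncated optimum, and they derive it from the Lagrange multiplier description of that optimum. Our change is to put the gap in cost in place of that term. The identity then follows from feasibility alone, and it gives solution and value convergence together.

The ingredients are thus classical, and what we claim is a proof with fewer steps. This comparison takes the projection theorem as known, as Ref. 1 does in defining $x^*$. In Section 3, we recover the application of Ref. 1 to linear-quadratic (LQ) control.

## 2. Convergence of Optimal Solutions

For $N=1,2,\ldots$, the $N$th truncation of (P) is

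$$
\begin{aligned}
(P_N)\qquad \min\ \ &\sum_{j=1}^{N}\langle x_j,Q_jx_j\rangle,\\
\text{s.t.}\ \ &A_{i,i-1}x_{i-1}+A_{ii}x_i=b_i,\qquad i=1,\ldots,N.
\end{aligned}
$$

The point $(x_1^*,\ldots,x_N^*)$ is feasible for $(P_N)$ and costs at most $C^*$. Hence $(P_N)$, like (P), has a unique optimal solution, and its optimal value $C_N^*$ is at most $C^*$. Extend that solution by zeros to a point $\xi^N\in H$. Then $\xi^N$ satisfies constraints $1,\ldots,N$, and

$$
\|\xi^N\|_Q^2=C_N^*\le C^*. \tag{1}
$$

Nothing else about $\xi^N$ will be used. The following is Theorem 2.1 of Ref. 1.

**Theorem 2.1.** Under (A1) and (A2), $\|\xi^N-x^*\|\to0$ and $C_N^*\to C^*$ as $N\to\infty$. In particular, $\xi_j^N\to x_j^*$ for every $j$.

**Proof.** We work in $H_Q$. Each scalar equation among the constraints reads $\sum_j\langle a_j,x_j\rangle=c$, with finitely many $a_j$ nonzero. Equivalently, it reads $\langle g,x\rangle_Q=c$, with normal $g=(Q_j^{-1}a_j)_j\in H$. Let $V_N$ be the span of the normals from constraints $1,\ldots,N$, and let $V$ be the closure of the increasing union $\bigcup_NV_N$.

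Let $p$ be the orthogonal projection of $x^*$ onto $V$. It is feasible, because $x^*-p$ is orthogonal to every normal, and $\|p\|_Q\le\|x^*\|_Q$. By uniqueness of the optimum, $x^*=p\in V$. We may therefore choose $v^N\in V_N$ with $v^N\to x^*$.

Both $\xi^N$ and $x^*$ satisfy constraints $1,\ldots,N$, so $\langle v^N,\xi^N\rangle_Q=\langle v^N,x^*\rangle_Q$. Expanding the squares gives

$$
(C^*-C_N^*)+\|\xi^N-v^N\|_Q^2=\|x^*-v^N\|_Q^2. \tag{2}
$$

The right side tends to zero. Both terms on the left are nonnegative, the first by (1), so both tend to zero. Thus $C_N^*\to C^*$, and $\xi^N$ has the same limit $x^*$ as $v^N$. Since the norms are equivalent, this convergence holds in $H$, and hence in each coordinate. $\square$

**Remark 2.1.** The omitted steps of (b) and (c) are not used implicitly. Let $z^N\in H$ be any points such that $z^N$ satisfies constraints $1,\ldots,N$ and $\|z^N\|_Q^2\le C^*$. The same proof, with $\|z^N\|_Q^2$ in place of $C_N^*$, gives $z^N\to x^*$. Such points need not have monotone costs, lie in $V_N$, or satisfy any optimality condition.

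## 3. Application to LQ Control

Given an initial state $y_0\in\mathbb R^n$ and vectors $d_i\in\mathbb R^n$, the time-varying LQ problem asks for states $y_j\in\mathbb R^n$ and controls $u_{j-1}\in\mathbb R^m$ solving

$$
\begin{aligned}
(C)\qquad \min\ \ &\sum_{j=1}^{\infty}\big[\langle y_j,S_jy_j\rangle+\langle u_{j-1},R_{j-1}u_{j-1}\rangle\big],\\
\text{s.t.}\ \ &y_i=F_{i-1}y_{i-1}+G_{i-1}u_{i-1}+d_i,\qquad i=1,2,\ldots.
\end{aligned}
$$

The $N$-horizon problem $(C_N)$ retains the first $N$ cost terms and the first $N$ state equations. Theorem 2.1 gives the control theorem of Ref. 1 by substitution.

**Theorem 3.1.** Let the matrices $S_j$ and $R_{j-1}$, $j\ge1$, be symmetric, with all their eigenvalues in one interval $[\alpha,\beta]\subset(0,\infty)$. Suppose that (C) has a square-summable feasible sequence of states and controls. Then (C) has a unique optimal solution $(y^*,u^*)$, and each $(C_N)$ has a unique optimal solution $(y^N,u^N)$. With the latter extended by zeros,

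$$
\sum_{j=1}^{\infty}\big[\|y_j^N-y_j^*\|_2^2+\|u_{j-1}^N-u_{j-1}^*\|_2^2\big]\to0,\qquad N\to\infty.
$$

Moreover, the optimal cost of $(C_N)$ tends to that of (C).

**Proof.** Set

$$
x_j=\begin{bmatrix}y_j\\u_{j-1}\end{bmatrix},\qquad
Q_j=\begin{bmatrix}S_j&0\\0&R_{j-1}\end{bmatrix},\qquad
A_{ii}=[\,I,\ -G_{i-1}\,],\qquad b_1=F_0y_0+d_1.
$$

For $i\ge2$, set $A_{i,i-1}=[\,-F_{i-1},\ 0\,]$ and $b_i=d_i$. Then (C) and $(C_N)$ become (P) and $(P_N)$. The eigenvalue bounds give (A1), and the feasible sequence gives (A2), so Theorem 2.1 applies. $\square$
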